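\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newmdtheoremenv{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short justification of the stopping rules for saddle point problems\\ with the two-sided Polyak--\L{}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the nested gradient method for saddle point problems under the two-sided Polyak--\L{}ojasiewicz condition \cite{yang}. Muratidi and Stonyakin \cite{ms} equipped the method with stopping rules and bounded the distance from its output to a solution. Their proof depends on a Danskin-type smoothness theorem for the max-function \cite{nouiehed}, which is obtained by following the inner maximizers as the outer variable moves. We give a self-contained proof in which the maximizer stays fixed. One application of the Polyak--\L{}ojasiewicz inequality then gives both the gradient of the max-function and the descent inequality. A classical minimization argument converts function values into distances. The step size, the stopping rules and the number of outer iterations are those of \cite{ms}. The constant in the distance bound is $\sqrt{13}$ in place of $\sqrt{14}$.
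\end{abstract}

\section{Problem statement}

Let $f\colon\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ be differentiable. The problem is
\[
\min_x\max_y f(x,y).
\]
As in \cite{ms}, we assume the two-sided Polyak--\L{}ojasiewicz (PL) condition: for all $x,y$ the extrema below are attained, and
\begin{align}
\|\nabla_x f(x,y)\|^2&\geq 2\mu_1\bigl(f(x,y)-\min_{x'}f(x',y)\bigr),\label{plx}\\
\|\nabla_y f(x,y)\|^2&\geq 2\mu_2\bigl(\max_{y'}f(x,y')-f(x,y)\bigr).\label{ply}
\end{align}
We also assume that, for all $x,x',y,y'$,
\begin{equation}\label{lip}
\begin{cases}
\|\nabla_x f(x,y)-\nabla_x f(x',y)\|\leq L_{11}\|x-x'\|,\\
\|\nabla_x f(x,y)-\nabla_x f(x,y')\|\leq L_{12}\|y-y'\|,\\
\|\nabla_y f(x,y)-\nabla_y f(x',y)\|\leq L_{12}\|x-x'\|,\\
\|\nabla_y f(x,y)-\nabla_y f(x,y')\|\leq L_{22}\|y-y'\|.
\end{cases}
\end{equation}
Norms are Euclidean and all constants are positive.

Recall that a function $\psi$ with $K$-Lipschitz gradient satisfies
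\begin{equation}\label{quad}
\psi(z+h)\leq\psi(z)+\langle\nabla\psi(z),h\rangle+\frac K2\|h\|^2,
\end{equation}
as one sees by integrating along the segment from $z$ to $z+h$. Apart from this inequality, the proofs use only basic calculus.

\section{Examples of problems in the class}

The following two examples come from \cite{yang}.

\subsection{Example 1}
The class contains $f(x,y)=F(Ax,By)$ for any matrices $A,B$ and any strongly convex--strongly concave $F$ with Lipschitz gradient. If $A$ or $B$ has a nontrivial kernel, the solution set is unbounded. Estimates of the form $\|\hat x-x^*\|\leq\varepsilon$, here and in \cite{ms}, must therefore refer to a \emph{nearest} solution $x^*$.

\subsection{Example 2}
The class also contains $x^2+3\sin^2x\,\sin^2y-4y^2-10\sin^2y$. Thus neither convexity in $x$ nor concavity in $y$ is available.

\section{Aim of the paper}

Our aim is a simpler proof of the main result of \cite{ms}, its Theorem~3. With its references unfolded, the existing proof has six steps.
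\begin{enumerate}
\item The PL condition implies quadratic growth. This is proved in \cite{karimi} by estimating the length of a gradient flow trajectory.
\item By quadratic growth, the set of maximizers of $f(x,\cdot)$ is Lipschitz in $x$ \cite[Lemma~A.3]{nouiehed}.
\item A Taylor expansion of $f$ in both variables, along maximizers supplied by step~2, gives the derivative of $g(x)=\max_yf(x,y)$ \cite[Lemma~A.5]{nouiehed}.
\item By steps 2 and 3, $\nabla g$ is Lipschitz. This yields the descent inequality for $g$.
\item The function $g$ inherits the PL condition \cite[Lemma~A.3]{yang}.
\item The analysis of the inexact gradient method from \cite{skp} is applied to $g$.
\end{enumerate}
We replace steps 2--4 by the single inequality \eqref{touch} below. Neither the stability of the maximizers nor the Lipschitz continuity of $\nabla g$ is needed, and the descent inequality no longer depends on quadratic growth. Step~1 is proved in a few lines, without differential equations, for functions that are merely differentiable. Steps 5 and 6 are short and are included in full.

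The ingredients have precedents. The upper bound in \eqref{touch} occurs in the work of Sanjabi, Razaviyayn and Lee \cite[proof of Lemma~A.2]{sanjabi}, a precursor of \cite{nouiehed}, as an intermediate estimate on the way to step~2. Our observation is that it already makes steps 2--4 unnecessary. The closest recent work is that of Rankawat, Muehlebach, Lacoste-Julien and Scieur \cite{rankawat}. They build a Lyapunov function for a different algorithm from the majorant $f+\|\nabla_yf\|^2/(2\mu_2)$ of $g$. Their Lemma~3 gives descent with the inner point held fixed, under a relative accuracy condition, and their theorem bounds the duality gap. A similar majorant is used for strongly concave problems in \cite{ma}. The proof of Lemma~\ref{growth} is the finite-dimensional form of a known argument based on Ekeland's principle \cite{ekeland}; see \cite{ioffe} and \cite[Theorem~3.7]{dil}. For steps 5 and 6 we follow the calculations of \cite{yang} and \cite{skp}.

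We also prove the two auxiliary theorems of \cite{ms}, keeping their numbers. The inner iteration count in Theorem~1 of \cite{ms} needs a correction, given in Section~\ref{sec:t1}. That count plays no part in the main theorem.

\section{The gradient method with inexact information in saddle point problems}

Put
\[
g(x)=\max_yf(x,y),\qquad Y(x)=\argmax_yf(x,y),\qquad g^*=\inf_xg(x),\qquad L=L_{11}+\frac{L_{12}^2}{\mu_2}.
\]
For every $y$ we have $g\geq f(\cdot,y)$, and hence $g^*\geq\min_{x'}f(x',y)>-\infty$.

\begin{lemma}\label{max}
The function $g$ is differentiable, and $\nabla g(x)=\nabla_xf(x,y)$ for every $y\in Y(x)$. For all $x$ and $h$,
\begin{align}
g(x+h)&\leq g(x)+\langle\nabla g(x),h\rangle+\frac L2\|h\|^2,\label{descent}\\
\|\nabla g(x)\|^2&\geq2\mu_1\bigl(g(x)-g^*\bigr).\label{plg}
\end{align}
\end{lemma}

\begin{proof}
Fix $y\in Y(x)$. Then $\nabla_yf(x,y)=0$, so $\|\nabla_yf(x+h,y)\|\leq L_{12}\|h\|$. Condition \eqref{ply} at the point $(x+h,y)$ gives
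\begin{equation}\label{touch}
0\leq g(x+h)-f(x+h,y)\leq\frac{L_{12}^2}{2\mu_2}\|h\|^2.
\end{equation}
Thus $g-f(\cdot,y)$ has value zero and derivative zero at $x$, which proves the first claim. Adding the upper bound in \eqref{touch} to \eqref{quad} for $\psi=f(\cdot,y)$ gives \eqref{descent}. Finally, \eqref{plg} follows from \eqref{plx}, because $f(x,y)=g(x)$ and $\min_{x'}f(x',y)\leq g^*$.
\end{proof}

The next lemma will be applied once in each variable.

\begin{lemma}\label{growth}
Let $\varphi\colon\mathbb R^d\to[0,\infty)$ be differentiable, with $\|\nabla\varphi\|^2\geq2\mu\varphi$ for some $\mu>0$. Then the closed set $S=\{\varphi=0\}$ is nonempty, and $\dist(z,S)^2\leq2\varphi(z)/\mu$ for all $z$.
\end{lemma}

\begin{proof}
Fix $0<c<\sqrt{\mu/2}$. The function $\sqrt{\varphi(\cdot)}+c\|\cdot-z\|$ is continuous and tends to infinity at infinity, so it has a minimizer $u$. By the triangle inequality, $\sqrt{\varphi(u+h)}\geq\sqrt{\varphi(u)}-c\|h\|$ for all $h$. If $\varphi(u)>0$, then $\sqrt\varphi$ is differentiable at $u$, and we obtain the contradiction
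\[
c\geq\bigl\|\nabla\sqrt\varphi\,(u)\bigr\|=\frac{\|\nabla\varphi(u)\|}{2\sqrt{\varphi(u)}}\geq\sqrt{\mu/2}.
\]
Hence $u\in S$. Comparing the values at $u$ and $z$ gives $c\dist(z,S)\leq c\|u-z\|\leq\sqrt{\varphi(z)}$. Now let $c\uparrow\sqrt{\mu/2}$.
\end{proof}

Write
\[
r(x)=2\mu_1\bigl(g(x)-g^*\bigr),\qquad q=\frac{\mu_1}{L}.
\]
By \eqref{plg}, Lemma~\ref{growth} applies to $g-g^*$. So the set $X^*$ of minimizers of $g$ is nonempty and closed, and
\begin{equation}\label{chain}
\mu_1^2\dist(x,X^*)^2\leq r(x)\leq\|\nabla g(x)\|^2.
\end{equation}
For any vector $v$, taking $h=-v/L$ in \eqref{descent} and completing the square gives
\begin{equation}\label{step}
r(x-v/L)\leq r(x)-q\bigl(\|\nabla g(x)\|^2-\|v-\nabla g(x)\|^2\bigr).
\end{equation}

Fix an accuracy $\gamma>0$ and put $\Delta=L_{12}\gamma$. The outer method is
\begin{equation}\label{outer}
x_{k+1}=x_k-\frac1Lv_k,\qquad v_k=\nabla_xf(x_k,\hat y_k),
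\end{equation}
where $\hat y_k$ is an approximate solution of the inner subproblem with
\begin{equation}\label{acc}
\dist(\hat y_k,Y(x_k))\leq\gamma.
\end{equation}
Apply Lemma~\ref{max} with a point of $Y(x_k)$ nearest to $\hat y_k$. The second line of \eqref{lip} then gives $\|v_k-\nabla g(x_k)\|\leq\Delta$. Therefore, by \eqref{step},
\begin{equation}\label{rec}
r(x_{k+1})\leq r(x_k)-q\bigl(\|\nabla g(x_k)\|^2-\Delta^2\bigr).
\end{equation}

\section{Stopping rules}

We now apply these inequalities to the two rules of \cite{ms}.

\subsection{Stopping criterion for the outer subproblem}

The outer rule is
\begin{equation}\label{rule1}
\|\nabla_xf(x_k,\hat y_k)\|\leq\sqrt6\,L_{12}\gamma.
\end{equation}
Since $\|v_k-\nabla g(x_k)\|\leq\Delta$, there are two cases.
\begin{enumerate}
\item If the rule fails, then $\|\nabla g(x_k)\|^2>(\sqrt6-1)^2\Delta^2>2\Delta^2$, and \eqref{rec} gives
\begin{equation}\label{go}
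r(x_{k+1})<r(x_k)-q\Delta^2.
\end{equation}
\item If the rule holds, then \eqref{chain} gives
\begin{equation}\label{stop}
r(x_k)\leq\|\nabla g(x_k)\|^2\leq(\sqrt6+1)^2\Delta^2<12\Delta^2.
\end{equation}
\end{enumerate}

\subsection{Stopping criterion for the inner subproblems}\label{sec:inner}

The inner rule is
\begin{equation}\label{rule2}
\|\nabla_yf(x_k,\hat y_k)\|\leq\mu_2\gamma.
\end{equation}
It guarantees \eqref{acc}. Indeed, by \eqref{ply}, Lemma~\ref{growth} applies to $\varphi=g(x_k)-f(x_k,\cdot)$, whose zero set is $Y(x_k)$. Hence
\[
\mu_2^2\dist(\hat y_k,Y(x_k))^2\leq2\mu_2\varphi(\hat y_k)\leq\|\nabla_yf(x_k,\hat y_k)\|^2\leq\mu_2^2\gamma^2.
\]

\subsection{The resulting scheme}

At the point $x_k$, the scheme of \cite{ms} runs gradient ascent
\begin{equation}\label{inner}
y_{m+1}=y_m+\frac1{L_{22}}\nabla_yf(x_k,y_m)
\end{equation}
and takes as $\hat y_k$ the first iterate satisfying \eqref{rule2}. It then stops if \eqref{rule1} holds, and otherwise makes the step \eqref{outer}.

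Below, $C_1$ is any upper bound for $g(x_0)-g^*$. We write $\log_+t=\log\max\{t,1\}$, so that iteration counts are nonnegative.

\subsubsection{Theorem 1}\label{sec:t1}

\begin{theo}
Suppose that $g(x_k)-f(x_k,y_0)\leq C_2$. Then method \eqref{inner} reaches rule \eqref{rule2} after
\[
p\leq\left\lceil\frac{L_{22}}{\mu_2}\log_+\frac{2L_{22}C_2}{\mu_2^2\gamma^2}\right\rceil
\]
steps, and its output lies within distance $\gamma$ of a maximizer of $f(x_k,\cdot)$.
\end{theo}

\begin{proof}
The distance bound was proved in Section~\ref{sec:inner}. For the function $\varphi$ used there, \eqref{quad} and \eqref{ply} give
\[
0\leq\varphi(y_{m+1})\leq\varphi(y_m)-\frac{\|\nabla\varphi(y_m)\|^2}{2L_{22}}\leq e^{-\mu_2/L_{22}}\varphi(y_m).
\]
Hence $\|\nabla\varphi(y_m)\|^2\leq2L_{22}\varphi(y_m)\leq2L_{22}C_2e^{-m\mu_2/L_{22}}$. This is at most $\mu_2^2\gamma^2$ when $m$ equals the stated bound.
\end{proof}

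In \cite{ms} the argument of the logarithm is printed as $2C_2/(L_{12}^2\gamma^2\mu_2^2)$. That bound fails in general. Take $f=(x^2-y^2)/2$ with the admissible constants $\mu_2=L_{22}=1$ and $L_{12}=2$, and let $y_0=1$ and $C_2=\gamma=1/2$. The printed bound gives $p\leq0$, but $y_0$ violates \eqref{rule2}.

\subsubsection{Theorem 2}

\begin{theo}
Method \eqref{outer} reaches rule \eqref{rule1} at an iteration
\[
N\leq\frac{2C_1}{L_{12}^2\gamma^2}\left(L_{11}+\frac{L_{12}^2}{\mu_2}\right).
\]
\end{theo}

\begin{proof}
If the rule fails for $k=0,\dots,N-1$, summing \eqref{go} gives $Nq\Delta^2\leq r(x_0)\leq2\mu_1C_1$. Thus $N\leq2LC_1/\Delta^2$.
\end{proof}

\subsubsection{Theorem 3}

\begin{theo}
Let $\hat x=x_N$ be an iterate of method \eqref{outer}. Suppose that either rule \eqref{rule1} holds at iteration $N$, or $N$ equals
\[
N_*=\left\lceil\frac{L_{11}\mu_2+L_{12}^2}{\mu_1\mu_2}\,\log_+\frac{C_1\mu_1}{6L_{12}^2\gamma^2}\right\rceil.
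\]
Let $x^*$ be a point of $X^*$ nearest to $\hat x$. Then
\[
\|\hat x-x^*\|\leq\frac{\sqrt{13}\,L_{12}\gamma}{\mu_1},
\qquad
g(\hat x)-g^*\leq\frac{13L_{12}^2\gamma^2}{2\mu_1}.
\]
\end{theo}

\begin{proof}
By \eqref{chain}, it suffices to show that $r(x_N)\leq13\Delta^2$. If the rule holds, this follows from \eqref{stop}. If $r\equiv0$, there is nothing to prove.

So let $N=N_*$ and $r\not\equiv0$. Taking $v=\nabla g(x)$ in \eqref{step} and using \eqref{chain} gives $0\leq(1-q)r(x)$ for all $x$. Hence $q\leq1$. By \eqref{rec} and \eqref{chain},
\[
r(x_{k+1})-\Delta^2\leq(1-q)\bigl(r(x_k)-\Delta^2\bigr).
\]
Iterating, and using $qN_*\geq\log_+\bigl(\mu_1C_1/(6\Delta^2)\bigr)$, we obtain
\[
r(x_{N_*})\leq\Delta^2+(1-q)^{N_*}r(x_0)\leq\Delta^2+2\mu_1C_1e^{-qN_*}\leq13\Delta^2.\qedhere
\]
\end{proof}

This contains Theorem~3 of \cite{ms}, which has the constant $\sqrt{14}$. The point $x^*$ is the first component of a saddle point of $f$. Indeed, for $y^*\in Y(x^*)$ Lemma~\ref{max} gives $\nabla_xf(x^*,y^*)=\nabla g(x^*)=0$, so $x^*$ minimizes $f(\cdot,y^*)$ by \eqref{plx}.

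The constant $L_{22}$ was used only to define and analyse method \eqref{inner}. Theorems 2 and 3 therefore hold without the last line of \eqref{lip}, for any inner solver whose output satisfies \eqref{rule2}.

\end{document}
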